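# On the price of data reduction for dynamic bin packing with few flavors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study offline dynamic vector bin packing with a fixed catalog of request flavors. For every one-dimensional catalog, and more generally every component-wise totally ordered one, we prove that one of two cases occurs. Either an additive error of $O(\sqrt{\mathrm{OPT}}\log \mathrm{OPT})$ bins is achievable in polynomial time, or an additive error of $\gamma\,\mathrm{OPT}/\log \mathrm{OPT}$ is NP-hard for some $\gamma>0$. Sizes 1 and 2 with capacity 2 fall into the first case, and there the exponent $1/2$ is optimal unless P = NP. With capacity 3, they fall into the second case.

In the first case, $(1+\varepsilon)$-approximate data reduction shrinks the number of simultaneously active requests to $\mathrm{poly}(1/\varepsilon)$. In the second case, under the Exponential Time Hypothesis, it cannot shrink this number even to $2^{o(1/\varepsilon)}n^{0.99}$ on all $n$-request instances in time polynomial in the input size and $1/\varepsilon$.

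## 1. Introduction

Dynamic bin packing goes back to Coffman et al. [5]. Van Bevern et al. [3] investigated how well its offline, multi-dimensional version can be preprocessed.

**Problem 1.1** (Dynamic vector bin packing (DVBP)).
*Input:* A capacity $b\in\mathbb N^d$ and $n$ requests. Each request has a *flavor* in $\mathbb N^d$ and is *active* during a nonempty interval $[s,e)$ with integer endpoints.
*Find:* An assignment of the requests to the fewest bins such that, at all times, the flavors of the active requests in each bin sum to at most $b$.

As in [3], the *height* $h$ is the largest number of simultaneously active requests, and the *type* of a request consists of its flavor and its interval.

**Definition 1.2** (catalog, plain, mixing). A *catalog* consists of $b$ and distinct nonzero flavors $f_1,\dots,f_\phi\le b$. It is *ordered* if any two flavors are comparable component-wise, which always holds for $d=1$.

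A *configuration* is a vector $z\in\mathbb N^\phi$ with $\sum_i z_if_i\le b$. Let $c_i$ be the largest integer with $c_if_i\le b$. The catalog is *plain* if every configuration satisfies
$$\sum_{i=1}^{\phi} z_i/c_i\le 1,$$
and *mixing* otherwise.

**Example 1.3.** Let $d=1$. If all flavors divide $b$, the catalog is plain. Virtual machines with 8 or 16 cores thus form a plain catalog on 32-core servers. On 40-core servers they form a mixing one: two large machines fit together with a small one, and $2/2+1/5>1$.

The approximate reduction rule of van Bevern et al. [3] spends up to $\varepsilon\,\mathrm{OPT}$ extra bins. It works well in experiments, but has no guarantee on the output size. They also give conditional lower bounds for kernels of the $600/599$-gap problem with $d=2$. Kar et al. [12] exclude asymptotic approximation schemes for $d=1$ unless P = NP.

Both lower bounds need a number of flavors that grows with the instance, whereas cloud providers offer short, fixed catalogs. For a fixed catalog, the strongest hardness result we know of is due to Lee et al. [13]: exact optimization is NP-hard for flavors $1,2$ and $b=2$. This does not exclude a solution with one extra bin. Indeed, if all requests have the same interval, every fixed catalog is solvable in polynomial time by dynamic programming.

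**Our results and outline of this work.** We classify ordered catalogs by the number of extra bins that efficient algorithms need. Section 2 collects the tools.

In Section 3, we prove our main result: for every ordered mixing catalog, it is NP-hard to distinguish $\mathrm{OPT}\le k$ from $\mathrm{OPT}>k+\gamma k/\log k$.

In Section 4, we achieve error $O(\sqrt{\mathrm{OPT}}\log\mathrm{OPT})$ for every plain catalog, and show that the exponent $1/2$ is optimal for some of them unless P = NP. The closest earlier work is that of Buchsbaum et al. [4] on dynamic storage allocation. Their boxing theorem yields an error of roughly $\mathrm{OPT}^{2/3}$ here. For storage allocation, they also give examples in which the optimum exceeds the load by almost its square root.

In Section 5, we derive the consequences for data reduction.

## 2. Preliminaries

### 2.1. Notation and approximate data reduction

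The catalog is always fixed, and constants hidden by $O(\cdot)$ may depend on it. We write $\log x$ for $\max\{1,\log_2x\}$, $\oplus$ for addition modulo 2, and $u_i$ for the $i$-th unit vector. The set of configurations is $\mathcal C$. It is finite and closed under decreasing entries.

An *$\alpha$-approximate preprocessing* [14] consists of two algorithms. The first maps an instance $I$ to a DVBP instance $I'$. The second turns any $\beta$-approximate solution of $I'$ into an $\alpha\beta$-approximate solution of $I$. We state running times explicitly, and they refer to both algorithms.

### 2.2. Sources of hardness

The Exponential Time Hypothesis (ETH) implies that 3-SAT with $m_0$ clauses is not solvable in $2^{o(m_0)}$ time [11]. Call a clause *exactly satisfied* if precisely one of its literal occurrences is true.

**Proposition 2.1.** There are constants $D,\eta>0$ and a polynomial-time algorithm that maps a 3-CNF formula $\psi$ with $m_0$ clauses to a formula $\psi'$ with $m$ clauses, $m_0\le m\le m_0\log^{O(1)}m_0$, such that:

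1. each clause has three literal occurrences, and each variable has at most $D$ occurrences;
2. if $\psi$ is satisfiable, some assignment exactly satisfies all clauses of $\psi'$;
3. otherwise, under every assignment, at least $\eta m$ clauses are not exactly satisfied.

For ordinary satisfaction, this is the quasi-linear PCP theorem [2, 7] followed by the occurrence reduction of [15]. The stated version follows by the standard replacement of each clause $(l_1,l_2,l_3)$ by $(\neg l_1,p_1,p_2)$, $(l_2,p_2,p_3)$, $(\neg l_3,p_3,p_4)$, with fresh variables $p_i$.

We also use the following strengthening of a theorem of Drucker [8]. For the definition of AND-compositions, see [3, 9].

**Proposition 2.2** (Fomin and Golovach [9, Theorem 3]). Suppose that an NP-hard language has a deterministic AND-cross-composition into a parameterized problem $Q$. If $Q$ has a deterministic polynomial compression into any fixed language, then NP = coNP.

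## 3. Hardness for mixing catalogs

In this section, we prove the following theorem.

**Theorem 3.1.** For every ordered mixing catalog, there are $\gamma>0$ and a polynomial-time algorithm that maps a 3-CNF formula $\psi$ with $m_0$ clauses to a number $k$ and an instance $I$ over the catalog such that:

1. $m_0\le k\le m_0\log^{O(1)}m_0$, and $I$ has $O(k\log k)$ requests and height $O(k)$;
2. if $\psi$ is satisfiable, then $\mathrm{OPT}(I)\le k$;
3. otherwise, $\mathrm{OPT}(I)>k+\gamma k/\log k$.

We first describe the idea informally. If all bins are full, an arriving request must take the place of one that has just left. This can transport information, as in the hardness proof for circular-arc coloring [10]. A single spare bin destroys the mechanism, because every vacancy may then wait for a later request.

However, this error has a direction: a successor can start late, but not early. We let each bin carry two copies of a name. Waiting can only increase the first copy and only decrease the second. Comparing the copies bit by bit then rules out any waiting. Each of the $O(\log k)$ comparisons is performed for all bins at once, so that $r$ spare bins let only $O(r)$ bins evade it.

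### 3.1. From formulas to walks

Let $\Lambda:=6D$.

**Definition 3.2** (program, walk). Let $X$ and $Y$ be disjoint sets of $k$ *tokens* each. A *round* gives every token a *tag* $\rho$ and a *label* $\lambda$ in $\{1,\dots,\Lambda\}$ and a *key* $\kappa\in\mathbb N$. Each tag must occur equally often in $X$ and in $Y$. A *program* is a sequence of $R\ge1$ rounds.

A *walk* is a sequence $(x_0,y_0),\dots,(x_R,y_R)$ in $X\times Y$ whose $t$-th step $(x,y)\to(x',y')$ satisfies, for the functions of the $t$-th round,

- (W1) $\rho(x)=\rho(y)=\rho(x')=\rho(y')$,
- (W2) $\lambda(x')=\lambda(x)$ and $\lambda(y')=\lambda(y)$,
- (W3) $\kappa(x')\ge\kappa(x)$ and $\kappa(y')\le\kappa(y)$.

Walks are *disjoint* if no two of them use the same token at the same position.

We turn a formula $\psi'$ from Proposition 2.1 into a program. Let $\ell:=\lceil\log 3m\rceil$. Number the variables, and also the clauses, by integers in $[0,2^\ell)$. For a literal occurrence $w$, define:

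- $V(w)$ and $C(w)$, the numbers of its variable and its clause, and $N(w):=2^\ell V(w)+C(w)$;
- $\deg(w)$, the number of occurrences of its variable, and $i(w)\in\{0,\dots,\deg(w)-1\}$, its index among them;
- $j(w)\in\{1,2,3\}$, its position in its clause.

Both $X$ and $Y$ contain a token $(w,\sigma)$ for each occurrence $w$ and each $\sigma\in\{0,1\}$, so $k=6m$. Tokens inherit the above values from $w$. Let $\nu(w,\sigma):=\sigma$ if $w$ is positive, and $\nu(w,\sigma):=1\oplus\sigma$ if $w$ is negated.

The program is given in the following table. Here $\mathrm{bit}_p$ is the binary digit of weight $2^p$, and $[j=1]$ is the indicator of $j=1$. Labels are $(i,j,\sigma)$ unless the last column says otherwise. Tags and labels are encoded as integers in $\{1,\dots,\Lambda\}$.

| stage | rounds | tag | key | label on $Y$ |
|---|---|---|---|---|
| 1 | $p=0,\dots,\ell-1$ | $\mathrm{bit}_p(V)$ | $V\bmod 2^p$ | |
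| 2 | one | $\sigma$ | $V$ | |
| 3 | one | constant | $V$ | $(i+\sigma)\bmod\deg$ |
| 4 | one | $i$ | $V$ | |
| 5 | $p=2\ell-1,\dots,\ell$ | $\mathrm{bit}_p(N)$ | $N\bmod 2^p$ | |
| 6 | one | constant | $C$ | $\nu$ |
| 7 | one | $\sigma$ on $X$; $\nu\oplus[j=1]$ on $Y$ | $C$ | |
| 8 | $p=\ell-1,\dots,0$ | $\mathrm{bit}_p(C)$ | $C\bmod 2^p$ | |

In every round, each occurrence contributes the same multiset of tags to $X$ as to $Y$. Thus, this is a program with $R=3\ell+5=O(\log k)$ rounds.

**Lemma 3.3.** In every step $(x,y)\to(x',y')$ of every walk through this program, all four tokens have the same key.

*Proof.* Follow the sign of $\kappa(x)-\kappa(y)$ along the walk. By (W3), it does not decrease during a round. We claim that it does not change when the key of one round is replaced by that of the next.

By (W1), the pair $(x,y)$ between two rounds agrees in the tags of both rounds. Except between stages 4 and 5, the two keys coincide or differ by one leading bit that is the tag of one of the two rounds. So the difference $\kappa(x)-\kappa(y)$ is unchanged.

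Between stages 4 and 5, we have $i(x)=i(y)$. If $V(x)=V(y)$, then $x$ and $y$ belong to the same occurrence, and $N(x)=N(y)$. Otherwise, $N$ orders $x$ and $y$ as $V$ does. Dropping the top bit of $N$, which is the next tag, does not change the difference. This proves the claim.

The keys of the first and the last round are identically zero. Hence, the sign is zero throughout, and every step satisfies
$$\kappa(x)\le\kappa(x')=\kappa(y')\le\kappa(y)=\kappa(x).\qquad\square$$

**Lemma 3.4.**

1. If some assignment exactly satisfies all clauses of $\psi'$, then there are $k$ disjoint walks.
2. If there are $k-s$ disjoint walks, then some assignment exactly satisfies all but at most $Ds$ clauses.

*Proof.* Let $w_0,w_1,\dots$ be the occurrences of a variable, indexed cyclically. In stage 3, the tokens of $Y$ with equal key and label form *blocks* $\{(w_i,1),(w_{i+1},0)\}$.

(1) We define one walk for each $x=(w,\sigma)\in X$. Its first component is always $x$. Let $\theta$ be the value of the variable of $w$. The second component is chosen as follows.

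- After stage 3 and before stage 6, it is $y=(w,\sigma\oplus\theta)$.
- Before stage 3, it is the token in the block of $y$ whose second entry is $\sigma$.
- In stage 6, we transpose, in every clause, the true occurrence with the first occurrence, keeping $\nu$. Afterwards, nothing changes.

The two walks in a block have different values of $\sigma$, so the walks are disjoint. Conditions (W2) and (W3) hold by construction.

For (W1), the two tokens share their variable in stage 1, their second entry in stage 2, their occurrence in stages 4 and 5, and their clause in stage 8. For stage 7, let $a$ be the truth value of $w$. Then $\nu(y)=\sigma\oplus a$. After the transposition, $[j=1]=a$, so both tags equal $\sigma$.

(2) In stages 2 to 7, the key and the default label together determine a token. By Lemma 3.3, the first component $(w,\sigma)$ of a walk is therefore constant during these stages. We call $\sigma$ the *color* of the walk. During the same stages, the second component can change only in stage 3, within its block, and in stage 6, among tokens with the same $C$ and $\nu$.

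Call a variable *saturated* if all its tokens in $Y$ are used right before stage 3. At most $s$ variables are not saturated.

Consider a saturated variable. By the tag of stage 2, each of its blocks carries two walks of different colors. This is still true after stage 3. At that point, Lemma 3.3 and the tag of stage 4 show that both tokens of a walk belong to the same occurrence. By disjointness, the walks on $(w_i,0),(w_i,1)\in Y$ then also have different colors.

It follows that the walks on all tokens $(w_i,0)\in Y$ have a common color. Assign this color to the variable, and assign unsaturated variables arbitrarily. For every occurrence $w$ of a saturated variable, the walk on its $Y$-token with $\nu=0$ now has color 1 if and only if $w$ is true.

Consider a clause whose variables are all saturated. Its three $Y$-tokens with $\nu=0$ are used before stage 6, and that stage permutes the three walks among them. By the tag of stage 7, exactly one of these walks has color 1. So the clause is exactly satisfied. At most $Ds$ clauses contain an unsaturated variable. $\square$

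### 3.2. From walks to bins

We now show that every ordered mixing catalog can execute programs, and that a spare bin costs only a constant number of walks per round.

**Lemma 3.5.** Fix an ordered mixing catalog. From a program with $R$ rounds and $|X|=|Y|=k$, one can compute in polynomial time an instance with $O(kR)$ requests and height $O(k)$ such that:

1. $k$ disjoint walks yield a packing into $k$ bins;
2. a packing into $k+r$ bins, $r\ge0$, yields at least $k-O(rR)$ disjoint walks.

*Proof.* Let $v$ be a vertex of the convex hull of $\mathcal C$ that maximizes $\sum_i z_i/c_i$. The maximum exceeds 1, so $v$ has at least two positive entries. Renumber the flavors so that $v_1,v_2\ge1$ and $f_1\ge f_2$. We call requests of flavor $f_1$ *large* and those of flavor $f_2$ *small*.

Since $v$ is a vertex and $v-u_2\in\mathcal C$, we have
$$v+u_2\notin\mathcal C.\tag{1}$$
Let $q$ be the largest number in $\{1,\dots,v_2\}$ with
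$$v-u_1+qu_2\in\mathcal C.\tag{2}$$
It exists because $f_1\ge f_2$.

*Construction.* Initially, $kv_i$ requests of each flavor $f_i$ start. We call $k$ of the large requests *mobile*, and split the small ones into $v_2$ groups of size $k$. All other initial requests are *permanent*, that is, active until the end.

The instance begins with one *warm-up step* for each group. In it, the mobile requests end and a batch of $k$ new small requests starts. One instant later, the group ends and $k$ new mobile large requests start.

After the warm-up, each token of $X$ receives one of the current mobile requests. Each token of $Y$ receives one small request from each of the first $q$ batches. The other batches stay active until the end.

From now on, a token is either *large*, owning one active large request, or *small*, owning $q$ active small requests. To *toggle* a token at an instant means that its requests end and requests of the other form start at that instant.

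In a given round, order $X$ lexicographically by $(\lambda,\kappa)$ and $Y$ lexicographically by $(\lambda,-\kappa)$. Denote both preorders by $\preceq$. For each tag $a$ in turn, let $X_a$ and $Y_a$ be the tokens with that tag, and perform the *exchange* $(X_a,Y_a)$ followed by the exchange $(Y_a,X_a)$.

An exchange $(A,B)$ first toggles all tokens of $A$ from large to small. Strictly later, it toggles all tokens of $B$ from small to large. Each set is processed in the order $\preceq$, and two of its tokens are toggled simultaneously if and only if they tie.

Before and after each warm-up step and each exchange, we leave an instant at which nothing starts or ends, called a *checkpoint*. Since $|X_a|=|Y_a|$, the flavor counts of the active requests are $kv$ at every checkpoint. All remaining requests end after the last checkpoint. Each token is toggled twice per round, which gives the size bounds.

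*Proof of (1).* Use one bin per walk. Distribute the permanent requests, the groups, the batches, and each set of mobile requests evenly, so that each bin receives the first requests of its tokens $x_0$ and $y_0$. During the warm-up, each bin has configuration $v$ or $v-u_1+u_2$.

For a step $(x,y)\to(x',y')$, give the bin all requests of $x'$ and $y'$ that start in this round. This assigns every request exactly once. The four tokens have the same tag, and $x\preceq x'$ and $y\preceq y'$. Hence, the requests of $x$ end no later than the new requests of $x'$ start, and likewise for $y$ and $y'$.

The large request of $y'$ starts after that of $x$ has ended, and it ends before the new large request of $x'$ starts. So the configuration of the bin is always at most $v$ or at most $v-u_1+qu_2$. By (2), the packing is feasible.

*Proof of (2).* Fix a packing into $k+r$ bins, some of which may be empty. We proceed in four steps.

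*Step 1: at any given checkpoint, all but $O(r)$ bins have configuration $v$.* As $v$ is a vertex, there is an integer vector $\pi$ with $\pi\cdot(v-z)\ge1$ for all $z\in\mathcal C\setminus\{v\}$. Summing $\pi\cdot(v-z)$ over the configurations $z$ of all bins gives $r\,\pi\cdot v=O(r)$.

*Step 2: all but $O(r)$ bins hold exactly $v_1-1$ permanent large requests.* By Step 1, all but $O(r)$ bins have configuration $v$ at every checkpoint of the warm-up. Such a bin holds a small request from some group. In the step for that group, it must receive a new small request, which arrives while the old ones are still active. By (1), a mobile request must have left the bin. So the bin holds at most $v_1-1$ permanent large requests.

For each bin, subtract its number of permanent large requests from $v_1-1$. These differences sum to $r(v_1-1)$. Only $O(r)$ of them are negative, and each is bounded by a constant in absolute value. Thus, only $O(r)$ of them are positive.

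*Step 3: a single exchange $(A,B)$.* Call a bin *good* if it has configuration $v$ at both adjacent checkpoints and holds $v_1-1$ permanent large requests. All but $O(r)$ bins are good.

Suppose that $\alpha$ large and $\beta$ small requests leave a good bin during the exchange. The same numbers arrive, and we have $\alpha\le1$ and $\beta\le v_2$. When all of $A$ and none of $B$ has been toggled, the bin has configuration $v-\alpha u_1+\beta u_2$. By (1) and the choice of $q$, this implies $\beta\le q\alpha$.

Over all bins, $|A|$ large and $q|A|$ small requests leave. Only $O(r)$ of them leave bins that are not good. So the nonnegative integers $q\alpha-\beta$ sum to $O(r)$ over the good bins. Hence, all but $O(r)$ bins are good and either *idle*, meaning $(\alpha,\beta)=(0,0)$, or *busy*, meaning $(\alpha,\beta)=(1,q)$.

In a busy bin, no arriving small request starts before the leaving large request ends. Likewise, the arriving large request does not start before all leaving small requests have ended. Either event would produce a configuration of at least $v+u_2$, contradicting (1). For the tokens owning these requests, this means
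$$\begin{aligned}\text{leaving large}&\preceq\text{each arriving small},\\ \text{each leaving small}&\preceq\text{arriving large}.\end{aligned}\tag{3}$$

It remains to control the labels. Give a small request the label of its token as its weight, and give a large request $q$ times that label. The *gain* of a bin is its arriving weight minus its leaving weight. Toggling preserves weight, so the gains sum to zero.

Idle bins have gain zero. By (3), busy bins have nonnegative integer gain, which is zero only if every comparison in (3) is between tokens with equal labels. The remaining $O(r)$ bins have gains of bounded absolute value. Therefore, all but $O(r)$ bins are idle or are busy with gain zero.

*Step 4: extracting walks.* Call a bin *regular* if, in every exchange, it is idle or busy with gain zero. There are at most $2\Lambda R$ exchanges, so at least $k-O(rR)$ bins are regular.

At the start of a round, a regular bin holds exactly one active large request that is not permanent. It belongs to some $x\in X$. Let $a:=\rho(x)$. The bin is idle until the exchange $(X_a,Y_a)$, in which it is busy and receives the large request of some $y^*\in Y_a$. It is then busy in $(Y_a,X_a)$ and receives the large request of some $x'\in X_a$. It is idle for the rest of the round.

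All requests of $Y$-tokens that are active at the start of the round end during it. Thus, the bin holds exactly $q$ requests of $Y$-tokens at the start and exactly $q$ at the end, all owned by tokens in $Y_a$. Let $y$ own any of the former and $y'$ any of the latter. Applying (3) to both exchanges gives
$$x\preceq x'\qquad\text{and}\qquad y\preceq y^*\preceq y',$$
with equal labels in each comparison. So $(x,y)\to(x',y')$ satisfies (W1)–(W3), whichever $y$ and $y'$ are chosen.

Finally, consider any of the $R+1$ round boundaries. The regular bins have distinct tokens $x$ there. Each of them holds $q$ requests of $Y$-tokens, and each $Y$-token owns only $q$ requests. By Hall's theorem, we can choose distinct tokens $y$ for them. These choices give one walk per regular bin, and the walks are disjoint. $\square$

*Proof of Theorem 3.1.* Apply Proposition 2.1, the construction of Section 3.1, and Lemma 3.5. The size bounds follow from $k=6m$ and $R=O(\log k)$. If $\psi$ is satisfiable, then $k$ bins suffice by the first parts of Lemmas 3.4 and 3.5.

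Otherwise, suppose that $k+r$ bins suffice. The second parts of these lemmas give an assignment that exactly satisfies all but $O(r\log k)$ clauses. This number must be at least $\eta k/6$. Hence, $r>\gamma k/\log k$ for a suitable constant $\gamma>0$. $\square$

## 4. Plain catalogs

In this section, we show that the mixing assumption in Theorem 3.1 is necessary unless P = NP.

### 4.1. Packing with square-root error

Let $n_i(t)$ be the number of requests of flavor $f_i$ active at time $t$, and let
$$L^*:=\max_t\sum_i n_i(t)/c_i.$$
Then $h=O(L^*)$. For plain catalogs, also $L^*\le\mathrm{OPT}$.

**Theorem 4.1.** For every plain catalog, a packing into $L^*+O(\sqrt{L^*}\log L^*)$ bins is computable in polynomial time.

We break ties between equal times so that ends precede starts. This preserves the maximal sets of simultaneously active requests. So we may treat requests as open intervals with distinct endpoints.

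For a constant $H$, a *box* has an interval, its *span*, and $H$ *rows*. Each row holds pairwise disjoint intervals contained in the span. Boxes, the strips used below, and the reuse of vacant rows are ideas of Buchsbaum et al. [4]. We save more by refilling half of all vacancies in every iteration, so that the losses do not accumulate.

**Lemma 4.2.** Any family of intervals of height at most $h$ can be placed into boxes in polynomial time so that, at each time $t$ that is not an endpoint, the boxes whose spans contain $t$ have $O(\sqrt h\log h)$ rows vacant at $t$.

*Proof.* Let $\omega(t)$ denote this number of vacant rows for the boxes built so far. All spans will begin and end at endpoints of placed intervals. We work in iterations and maintain two invariants, for an integer $\Gamma=O(\sqrt h\log h)$ determined below.

- (I1) No unplaced interval contains a placed one.
- (I2) If $t$ lies in an unplaced interval, then $\omega(t)\le2\Gamma$.

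Let $T$ be the set of endpoints of placed intervals at the start of an iteration. By (I1), a placed interval with an endpoint in an unplaced interval $J$ has only one endpoint in $J$ and contains an endpoint of $J$. So $J$ contains at most $2h$ points of $T$.

*Phase 1: unplaced intervals that meet $T$.* Number the points of $T$ from left to right by $1,2,\dots$. The *level* of a point is the largest $j\le\lceil\log 2h\rceil$ such that $2^j$ divides its number. Assign each interval to a point of maximum level in it.

An interval contains no second point of that level. Below the top level, a point of higher level would lie between the two. At the top level, the interval would contain more than $2h$ points. Call the intervals assigned to one point a *bundle*. Each time thus lies in the unions of at most two bundles per level.

Consider the bundle of a point $p$, which has at most $h$ intervals. Sort it by start times and cut it into *strips* of $H\lceil\sqrt h\rceil$ intervals. Sort each strip by end times and cut it into new boxes of $H$ intervals. The span of a box is the union of its intervals. Only the last strip and its last box can be incomplete.

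At a time before $p$, at most one strip is partly active. At a time after $p$, at most one box per strip is partly active. So the bundle causes $O(\sqrt h)$ vacancies at any time, and Phase 1 adds $O(\sqrt h\log h)$ to $\omega(t)$.

*Phase 2: the other unplaced intervals.* Each of them lies in a connected component $G$ of $\mathbb R\setminus T$. A row that was vacant somewhere in $G$ at the start of the iteration is vacant throughout $G$. Let $\omega_G$ be the number of these rows.

A *layer* is obtained from the unplaced intervals in $G$ by taking the inclusion-maximal ones, and among them a minimal subfamily with the same union. A layer has height at most two, so it fits into two rows. We successively place $\lfloor\omega_G/2\rfloor$ layers, possibly empty, into the vacant rows. We then take one more layer and give each of its intervals a new box with that interval as its span. This adds at most $2H$ vacancies at any time.

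Let $\Gamma$ bound the vacancies added at any time by the new boxes of both phases. An interval that remains unplaced avoids $T$, so it contains no interval placed before Phase 2. By maximality, it contains no interval of a layer either. This proves (I1).

If $t\in G$ still lies in an unplaced interval, then every layer in $G$ covered $t$. So now $\omega(t)\le\lceil\omega_G/2\rceil+\Gamma\le2\Gamma$, which proves (I2).

After the iteration that places the last interval containing $t$, we have $\omega(t)\le3\Gamma$, and $\omega(t)$ never changes again. Every iteration places an interval, so the running time is polynomial. $\square$

*Proof of Theorem 4.1.* Apply Lemma 4.2 to each flavor $f_i$ with $H=c_i$. At any time, at most $L^*+O(\sqrt h\log h)$ spans overlap. Color the spans optimally as an interval graph and use one bin per color. $\square$

### 4.2. Optimality of the exponent

**Theorem 4.3.** Consider a plain catalog with $c_1=1$ and $c_2\ge2$, for example, $f_1=b=2$ and $f_2=1$. For every $\delta\in(0,1/2)$, it is NP-hard to distinguish $\mathrm{OPT}\le k$ from $\mathrm{OPT}>k+k^{1/2-\delta}$.

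*Proof.* It is NP-hard to decide whether the edges of a tripartite graph $G$ can be partitioned into triangles [6]. We may assume that each vertex has equally many neighbors in the two other parts, since this is necessary. Let $G$ have $g$ vertices and $3k_0$ edges.

We amplify $G$ by the construction of Ruzsa and Szemerédi [16]. Let $M:=g^{\lceil2/\delta\rceil}$. Behrend's construction [1] gives, in polynomial time, a set $S\subseteq\{1,\dots,M\}$ of size $M^{1-o(1)}$ without three-term arithmetic progressions.

The graph $G'$ has vertex set $V(G)\times\{1,\dots,3M\}$. For each $a\in\{1,\dots,M\}$ and $s\in S$, it contains a copy of $G$ whose three parts have second coordinates $a$, $a+s$, and $a+2s$. The copies are edge-disjoint. Every triangle lies in a single copy, because $s_1+s_2=2s_3$ forces $s_1=s_2=s_3$ in $S$. Let $k:=M|S|k_0$.

Identify the vertices of $G'$ with times $1,\dots,T-1$ so that its parts satisfy $U_1<U_2<U_3$. Then $T\le4Mg$. Let $c:=c_2$, and create the following requests.

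- For each edge $\{t,t'\}$ with $t<t'$, create requests of flavor $f_2$ on $[t,t')$. Their number is $c-1$ if the edge joins $U_1$ and $U_3$, and one otherwise.
- For each $t\in U_1$ of degree $2e$, create $e$ requests of flavor $f_1$ on $[0,t)$.
- For each $t\in U_3$ of degree $2e$, create $e$ requests of flavor $f_1$ on $[t,T)$.

If $G$ has a partition into triangles, then so does $G'$. Using one bin per triangle gives $k$ bins.

Conversely, consider a packing into $k+r$ bins. Give the two flavors weights $1$ and $1/c$. The total active weight is $k$ at all times $0,\dots,T-1$, and each bin holds weight at most 1 because the catalog is plain. So at each time, at most $cr$ bins have weight below 1. Hence, $k'\ge k-crT$ bins always have weight 1.

Such a bin first holds a request of flavor $f_1$, ending at some $t_1\in U_1$. It is replaced by $c$ requests of flavor $f_2$. At times in $U_2$, these are replaced one for one. As soon as one ends at some $t_3\in U_3$, the bin must receive flavor $f_1$, so all of them end at $t_3$.

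There are at most $c-1$ requests on $[t_1,t_3)$. So the bin uses at least one of the $k$ edges between $U_1$ and $U_2$, and at least $2k'-k$ of the $k'$ bins use exactly one. Each of the latter holds all requests of the three edges of a triangle. Thus, $G'$ has at least $k-2crT$ edge-disjoint triangles.

If $G$ has no partition into triangles, each copy contributes at most $k_0-1$ of them. Then $2crT\ge M|S|$. Since $g\le M^{\delta/2}$ and $k\le M^2g^2$, we get, for large $g$,
$$r\ge\frac{|S|}{8cg}\ge M^{1-\delta/2-o(1)}>M^{1-3\delta/2}\ge k^{1/2-\delta}.\qquad\square$$

## 5. Consequences for data reduction

We now return to the question of how far an instance can be shrunk at the cost of $\varepsilon\,\mathrm{OPT}$ extra bins. The rational number $\varepsilon\in(0,1]$ is part of the input.

**Theorem 5.1.** Every plain catalog has a polynomial-time $(1+\varepsilon)$-approximate preprocessing whose output has height $O(\varepsilon^{-2}\log^2(1/\varepsilon))$.

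*Proof.* If the packing of Theorem 4.1 uses at most $(1+\varepsilon)L^*$ bins, output a trivial instance and let the second algorithm return this packing. Otherwise, $\varepsilon L^*=O(\sqrt{L^*}\log L^*)$. Since $h=O(L^*)$, the input then already has the claimed height, and we output it unchanged. $\square$

For ordered mixing catalogs, any comparable guarantee must be exponential in $1/\varepsilon$.

**Theorem 5.2.** Fix an ordered mixing catalog and $\delta\in(0,1)$. Under ETH, neither of the following is possible in $|I|^{2^{o(1/\varepsilon)}}$ time:

1. computing a packing into $(1+\varepsilon)\,\mathrm{OPT}+2^{o(1/\varepsilon)}\,\mathrm{OPT}^{1-\delta}$ bins;
2. a $(1+\varepsilon)$-approximate preprocessing whose output always has height or number of types at most $2^{o(1/\varepsilon)}n^{1-\delta}$.

*Proof.* Apply Theorem 3.1 to a formula with $m_0$ clauses, and let $\varepsilon:=1/\lceil2\gamma^{-1}\log k\rceil$. Then $2^{o(1/\varepsilon)}=m_0^{o(1)}$ and $n\le m_0^{1+o(1)}$, and the allowed running time is $2^{m_0^{o(1)}}$.

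For large satisfiable formulas, an algorithm as in (1) uses at most $k+\gamma k/\log k$ bins. It thus decides satisfiability, contradicting ETH.

For (2), let the output $I'$ have $n'$ requests, height $h'$, and $\tau'$ types. The running time implies $|I'|\le2^{m_0^{o(1)}}$. We can solve $I'$ optimally in $2^{O(h'\log h')}\mathrm{poly}(|I'|)$ time [3, Theorem 3.1]. We can also solve it in $(n'+1)^{2\tau'}\mathrm{poly}(|I'|)$ time, by dynamic programming over vectors of type multiplicities, removing one bin at a time.

One of these bounds is $2^{m_0^{1-\delta+o(1)}}$. Lifting the solution gives a $(1+\varepsilon)$-approximation of the input. This again decides satisfiability in $2^{o(m_0)}$ time. $\square$

In particular, under ETH, an approximation scheme with running time $F(1/\varepsilon)\cdot\mathrm{poly}(|I|)$ needs a doubly exponential function $F$, already for flavors $1,2$ and $b=3$.

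Finally, we obtain a counterpart of the kernel lower bound in [3, Theorem 3.2]. Its gap is smaller, but it applies to two fixed flavors in one dimension.

**Theorem 5.3.** Fix an ordered mixing catalog, and let $\gamma$ be as in Theorem 3.1. Unless NP = coNP, no deterministic polynomial-time algorithm maps pairs $(I,k)$ to strings of length $\mathrm{poly}(h)$ such that pairs with $\mathrm{OPT}(I)\le k$ and pairs with $\mathrm{OPT}(I)>k+\gamma k/\log k$ never share an image.

*Proof.* Assume such an algorithm. Let $Q$, parameterized by $h$, consist of all pairs that share their image with a pair of the first kind. By definition, $Q$ has a polynomial compression.

Call two formulas equivalent if Theorem 3.1 gives them the same $k$. This is a polynomial equivalence relation. As in [3], we place the instances of equivalent formulas into disjoint time windows. The resulting instance has height $O(k)$, and its optimum is the largest of the individual optima. Together with $k$, it therefore belongs to $Q$ if and only if all formulas are satisfiable. This is an AND-cross-composition, so Proposition 2.2 applies. $\square$

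## 6. Conclusion

Having few flavors does not by itself make DVBP easy to shrink. For ordered catalogs, a simple inequality separates those that allow an error of about $\sqrt{\mathrm{OPT}}$ from those for which an error of order $\mathrm{OPT}/\log\mathrm{OPT}$ is NP-hard.

We have not proved an upper bound matching Theorem 3.1. Our lower bounds let $\varepsilon$ tend to zero, so they do not settle the conjecture of [3] on approximate kernels with a fixed factor. The classification also leaves out unordered mixing catalogs, such as the flavors $(1,0)$, $(0,1)$, $(1,1)$ with capacity $(1,1)$.
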